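# The Cost of Spurious Edges in Preference Graphs: Convex Surrogates, Dimension, and Prediction

Claude

*Autonomous unpublished manuscript*

In the DAG-based choice model of Jagabathula, Mitrofanov, and Vulcano, a customer's preference graph is made acyclic by deleting as few revealed comparisons as possible. A store visit with $d$ spurious edges is therefore charged $d$. The model is then judged by the number of purchases that it mispredicts. We ask how much a visit must be charged if the total charge is to bound the number of misses.

We answer this question for convex surrogates, that is, convex per-visit losses that bound the miss probability of a randomized forecast. For every fixed nondecreasing charge, we determine how the least number of variables grows with the number $N$ of alternatives. It is $\Theta(N^s)$ for an explicit integer $s$, or it exceeds every polynomial. With $O(N^2)$ variables, the least possible charge is exactly $2d/(d+1)$, and lowering it at any one value of $d$ requires $\Omega(N^3)$ variables. For offer sets of unrestricted size, a flat charge $\alpha>1$ per inconsistent visit requires $\Theta(N^s)$ variables, where $s$ is the least integer with $\lfloor (s+1)^2/4\rfloor\ge\alpha/(\alpha-1)$.

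The charge $2d/(d+1)$ is also attainable out of sample. On any history of $T$ visits, an efficient randomized predictor has expected misses at most the total charge of the best ranking plus $O(\sqrt{TN\log^3N})$. Up to this term, its misses never exceed the weight deleted by optimal decycling. In contrast, the single-class prediction rule of the DAG-based model can miss $\Omega(N)$ times that weight.

**Key words**: choice models, preference graphs, feedback arc set, convex surrogates, online prediction

## 1. Introduction

A retailer who personalizes promotions has to predict what a given customer will buy from a given offer set. Jagabathula, Mitrofanov, and Vulcano, in *Customized Individual Promotions: Model, Optimization, and Prediction* (henceforth JMV), build this prediction on a preference graph. Each purchase draws edges from the purchased product to the other products on offer. Some of these edges are spurious, because customers overlook products. An integer program removes the cycles by deleting edges of minimum total weight. Predictions are made from the remaining directed acyclic graph (DAG) and are scored by their miss rate.

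The fitting criterion and the score count different things. A visit with $d\ge1$ spurious edges costs $d$ in the integer program, although it can produce only one miss. The linear charge has an advantage: it is convex in the pairwise variables of the program.

We ask how small the charge can be if the objective is to remain convex and to bound the misses of an actual predictor. We allow arbitrary variables and arbitrary convex losses, and we count the variables needed.

### 1.1. Summary of Results

In the first three results, the charge and the limit on the size of offer sets are fixed while $N$ grows. The lower bounds apply to convex surrogates (Definition 1) that handle every offer set within the size limit. They are unconditional, but they are not running-time bounds for arbitrary algorithms.

- *We classify all nondecreasing charges.* The least dimension of a convex surrogate is $\Theta(N^s)$, where $s$ is determined by a problem about polynomials in one variable. If that problem has no solution, no polynomial dimension suffices (Proposition 2).

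- *We find the least charge in quadratic dimension.* It is $2d/(d+1)$, simultaneously for all $d$ (Proposition 3). Thus the first spurious edge of a visit costs $1$, the second $1/3$, and the third $1/6$. The corresponding fitting problem is a compact linear program.

- *We find the exact thresholds for flat charges.* For offer sets of unrestricted size, dimensions of order $N^2,N^3,N^4,N^5,\dots$ allow the flat charges $2,\ 4/3,\ 6/5,\ 9/8,\dots$ and no smaller ones (Proposition 4).

- *We bound misses by deleted weight, with coefficient one.* An efficient randomized predictor attains the charge $2d/(d+1)$ in expectation on every history. Its additive term is within a factor $O(\log N)$ of optimal for long histories (Proposition 5). Any deterministic procedure that commits to a ranking before each visit can lose a factor $\Omega(N)$ (Proposition 1).

### 1.2. Related Literature

Partial-order choice models for panel data were introduced by Jagabathula and Vulcano (2018). JMV added promotions and decycling; see also Jagabathula et al. (2022). JMV's guarantees concern likelihoods and purchase probabilities given a DAG. They do not relate the decycling objective to misses. The fewest misses made by any single ranking is the index of Houtman and Maks (1985), which we denote by $L^*$.

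Predicting purchases one visit ahead is the sleeping experts problem of Kleinberg et al. (2010), with one correct action per round. Their algorithm competes with $L^*$ but maintains all $N!$ rankings. Doing so efficiently with vanishing average regret is as hard as learning DNF formulas (Kanade and Steinke 2014, Emamjomeh-Zadeh et al. 2021). Alon et al. (2026) study the related query complexity of learning a ranking from counterexamples.

Two efficient guarantees are closest to ours. For offer sets of size two, Hazan et al. (2012) obtain $L^*+O(\sqrt{TN\log^3N})$ expected misses. For offer sets of size at most $K$, Emamjomeh-Zadeh et al. (2021) obtain $O(\log K)L^*+O(N^2)$. Proposition 5 extends the first bound to all offer sets, with the deleted weight as the benchmark. It also improves the second bound to $(2+\varepsilon)L^*+O(\varepsilon^{-2}N\log^3N)$. We use the matrix update of Hazan et al. and their idea of embedding rankings in semidefinite matrices with logarithmic diagonal. The new ingredient is the surrogate. Its forecast rule is a variant of the elimination rule of Nanson (1882).

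Duchi et al. (2010) study the consistency of convex ranking losses, and Ramaswamy and Agarwal (2016) study the dimension needed for consistency. Our question is different, because one state must serve all offer sets and is compared with the best ranking. It is closer to that of Daniely et al. (2014), who bound the approximation ratios of surrogate methods for halfspaces.

Our lower bound combines two established techniques. Restricting to a random small set turns a general relaxation into a local one, as in Chan et al. (2016). Ramsey's theorem turns dependence on positions into dependence on relative order, as in Moran et al. (1985). The square-root growth of the exponent in Proposition 4 parallels approximate inclusion–exclusion (Linial and Nisan 1990) and learning random utility models from small offer sets (Chierichetti et al. 2024).

## 2. Model Description

### 2.1. Modeling Framework

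Let $\mathcal N$ be a universe of $N\ge2$ alternatives. A customer's history consists of visits $(S_t,a_t)$, $t=1,\dots,T$, where $S_t\subseteq\mathcal N$ is the offer set and $a_t\in S_t$ is the purchase. We make no statistical assumption about the history.

A ranking is a bijection $\sigma:\mathcal N\to\{1,\dots,N\}$, with smaller values preferred. If $a$ is bought from $S$, the number of revealed edges that contradict $\sigma$ is

$$d_\sigma(a,S)=|\{b\in S:\sigma(b)<\sigma(a)\}|.$$

Writing $d_t=d_\sigma(a_t,S_t)$, define

$$F^*=\min_\sigma\sum_t d_t,\qquad H^*=\min_\sigma\sum_t\frac{2d_t}{d_t+1},\qquad L^*=\min_\sigma\sum_t\mathbb I[d_t\ge1].$$

Term-by-term comparison gives

$$L^*\le H^*\le\min\{F^*,\,2L^*\}.\tag{1}$$

Every decycling deletes weight at least $F^*$. Indeed, a linear extension of the retained DAG contradicts only deleted edges.

In JMV, the alternatives are the regular and promoted copies of $n$ products, so $N=2n$. Every recorded visit ends in a purchase, so we omit the no-purchase option. An offer set contains at most one copy of each product, and each promoted copy is ranked above its regular copy.

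Our upper bounds cover all offer sets and rankings, so they apply to this setting. Our lower bounds apply as well: offer only regular copies, and place each promoted copy immediately above its regular copy.

### 2.2. Prediction from a DAG

Given a DAG $D$ and positive logit weights $v$, JMV's single-class rule considers the offered products that have no offered ancestor. It predicts the one with the largest weight $\sum_{b\in\Psi_D(a)}v_b$, where $\Psi_D(a)$ is the set reachable from $a$, including $a$.

This weight strictly decreases along edges, so its maximizer over an offer set has no offered ancestor. With ties broken by a fixed index, the rule therefore predicts the top product of a ranking. In particular, no fixed DAG and weights make fewer than $L^*$ misses.

**Proposition 1.** *Consider a deterministic procedure that fixes a ranking before each visit and predicts its top offered product. With $n\ge2$ products and no promotions, there is a history of any given length $T$ on which the procedure misses every purchase, although optimal decycling deletes weight at most $T/n$.*

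The linear charge can also favor a poor DAG. Suppose that a customer twice buys $a$ from $\{a,b_1,\dots,b_j\}$, and buys each $b_i$ once from $\{a,b_i\}$. Decycling deletes all $j$ edges $b_i\to a$, so the resulting DAG misses $j$ of the $j+2$ purchases. A ranking with $a$ last misses only two.

### 2.3. Convex Surrogates

A *charge* is a nondecreasing function $\psi:\{0,1,\dots\}\to[0,\infty)$ with $\psi(0)=0$. Let $K\in\{2,3,\dots\}\cup\{\infty\}$ be the limit on the size of offer sets.

**Definition 1.** A *convex surrogate of dimension $k$ with charge $\psi$* starts from a map $\Xi$ from rankings to $\mathbb R^k$. Let $\mathcal W$ be the convex hull of its image. For every offer set $S$ with $1\le|S|\le K$, the surrogate specifies convex losses $\Lambda_{S,a}:\mathcal W\to\mathbb R$ for $a\in S$, and probability distributions $p(\cdot\mid W,S)$ on $S$ for $W\in\mathcal W$, such that

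$$1-p(a\mid W,S)\le\Lambda_{S,a}(W),\qquad \Lambda_{S,a}(\Xi(\sigma))\le\psi(d_\sigma(a,S))\tag{2}$$

for all $a$, $W$, and $\sigma$. Let $k_N(\psi,K)$ be the least dimension of such a surrogate, or $\infty$ if there is none.

If $W$ minimizes the convex function $\sum_t\Lambda_{S_t,a_t}$, then predictions drawn from $p(\cdot\mid W,S_t)$ have at most $\min_\sigma\sum_t\psi(d_t)$ expected misses on the history.

The definition places no limit on the complexity or the magnitude of the losses. Only variables shared across visits are counted. Auxiliary variables that belong to a single visit can be minimized out without losing convexity.

## 3. Theoretical Analysis of Convex Surrogates

### 3.1. The Dimension Required by a Charge

**Definition 2.** The *order* $s(\psi,K)$ is the least integer $s\ge1$ with the following property. For every integer $m$ with $2\le m\le K$, some real polynomial $c_m$ of degree at most $s-1$ satisfies

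$$c_m(r)\le\psi(r)\quad(r=0,\dots,m-1),\qquad\sum_{r=0}^{m-1}c_m(r)\ge m-1.\tag{3}$$

The order is $\infty$ if there is no such integer.

Since $\psi(0)=0$, the order is at least two. The next proposition is our main result.

**Proposition 2.** *Fix $\psi$ and $K$, and let $N\to\infty$. If $s=s(\psi,K)$ is finite, then*

$$k_N(\psi,K)=\Theta(N^s),$$

*with constants depending on $\psi$ and $K$. If the order is infinite, then $k_N(\psi,K)/N^j\to\infty$ for every $j$.*

The upper bound uses variables that record the top alternative of each set of size at most $s$. The lower bound shows that no other encoding of rankings improves the exponent.

Forecasts are produced by the following procedure. Its input is a family of numbers $\ell_{J,a}$, for $a\in J\subseteq S$, that satisfies

$$\sum_{a\in J}\ell_{J,a}=|J|-1\qquad\text{for every nonempty }J\subseteq S.\tag{4}$$

**Algorithm 1** (Forecast by elimination)

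1. Set $J=S$.
2. While some $a\in J$ has $\ell_{J,a}>1$, take the first such $a$, set $J_a=J$ and $p(a)=0$, and remove $a$ from $J$.
3. For each remaining $a\in J$, set $J_a=J$ and $p(a)=1-\ell_{J,a}$.

**Lemma 1.** *Under (4), Algorithm 1 returns a probability distribution on $S$, and $1-p(a)\le\ell_{J_a,a}$ for every $a\in S$.*

### 3.2. The Least Charge in Quadratic Dimension

**Proposition 3.** *Fix $\psi$ and $K$. If $\psi(d)\ge 2d/(d+1)$ for every $d<K$, then $k_N(\psi,K)=\Theta(N^2)$. If this inequality fails for even one $d<K$, then $k_N(\psi,K)=\Omega(N^3)$.*

The optimal surrogate is explicit. Let $W_{ab}$, for $a\ne b$, be real numbers with $W_{ab}+W_{ba}=1$. A ranking is represented by $W^\sigma_{ab}=\mathbb I[\sigma(a)<\sigma(b)]$. Set

$$\ell_{J,a}(W)=\frac2{|J|}\sum_{b\in J\setminus\{a\}}W_{ba},\qquad\Lambda_{S,a}(W)=\max_{J:\,a\in J\subseteq S}\ell_{J,a}(W).\tag{5}$$

Summing over the pairs in $J$ gives (4). Moreover, if $r=d_\sigma(a,J)$ and $d=d_\sigma(a,S)$, then

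$$\ell_{J,a}(W^\sigma)=\frac{2r}{|J|}\le\frac{2r}{r+1}\le\frac{2d}{d+1}.\tag{6}$$

The inequality $\Lambda_{S,a}(W)\le y$ is equivalent to $\sum_{b\in S\setminus\{a\}}(2W_{ba}-y)^+\le y$. The surrogate can therefore be fitted by the linear program

$$\begin{aligned}\min_{W,y,z\ge0}\quad&\sum_t y_t\\ \text{s.t.}\quad&W_{ab}+W_{ba}=1&&\text{for all }a\ne b,\\&z_{tb}\ge2W_{ba_t}-y_t&&\text{for all }t\text{ and }b\in S_t\setminus\{a_t\},\\&\textstyle\sum_{b\in S_t\setminus\{a_t\}}z_{tb}\le y_t&&\text{for all }t.\end{aligned}$$

This program needs neither integrality nor transitivity constraints. By (6), its value is at most $H^*$. By Lemma 1, its value bounds the expected in-sample misses of Algorithm 1 applied to its solution.

### 3.3. Flat Charges

Let $\psi_\alpha(d)=\alpha\,\mathbb I[d\ge1]$. A surrogate with this charge guarantees at most $\alpha L^*$ expected in-sample misses. For $s\ge2$, define

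$$\kappa_s=\left\lfloor\frac{(s+1)^2}4\right\rfloor,\qquad\alpha_s=\frac{\kappa_s}{\kappa_s-1}.$$

**Proposition 4.** *Fix $\alpha>1$, and let $s\ge2$ be the least integer with $\alpha\ge\alpha_s$. Then $k_N(\psi_\alpha,\infty)=\Theta(N^s)$. For $\alpha=1$ and fixed finite $K$, we have $k_N(\psi_1,K)=\Theta(N^K)$.*

For offer sets of unrestricted size, the first thresholds are as follows.

| Flat charge $\alpha$ | $[2,\infty)$ | $[\tfrac43,2)$ | $[\tfrac65,\tfrac43)$ | $[\tfrac98,\tfrac65)$ | $[\tfrac{12}{11},\tfrac98)$ |
|---|---|---|---|---|---|
| Least dimension | $\Theta(N^2)$ | $\Theta(N^3)$ | $\Theta(N^4)$ | $\Theta(N^5)$ | $\Theta(N^6)$ |

For $\alpha=1+\varepsilon$, the exponent is $2/\sqrt\varepsilon+O(1)$.

## 4. One-Step-Ahead Prediction

We now require each forecast to depend only on earlier visits and the current offer set. Let $\mathrm{Miss}$ be the sum, over all visits, of the probability that the randomized prediction differs from the purchase.

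**Proposition 5.** *For each of the following guarantees, there is a randomized predictor that satisfies it on every history, with offer sets of any size. At each visit, the predictor runs Algorithm 1 and solves at most one convex program of size polynomial in $N$.*

*(i) If $T$ is known in advance, then*

$$\mathrm{Miss}\le H^*+(2+\ln N)\sqrt{TN\ln(2N)}.$$

*(ii) Given $0<\varepsilon\le1$, and without knowledge of $T$,*

$$\mathrm{Miss}\le(1+\varepsilon)H^*+8\varepsilon^{-2}N(2+\ln N)^2\ln(2N).$$

The convex program is the matrix projection used by Hazan et al. (2012), and we follow them in treating it as solved exactly. By (1), both bounds remain valid with $H^*$ replaced by $F^*$ or by $2L^*$.

The coefficient of $F^*$ cannot be lowered. If the customer tosses a fair coin between two products, every predictor has $T/2$ expected misses, while $F^*\le T/2$.

The additive term in (i) is also nearly optimal. When all offer sets are pairs, $F^*=H^*=L^*$. In that case, for large $T$, every predictor exceeds this value by $\Omega(\sqrt{TN\log N})$ on some history (Kleinberg et al. 2010; see Hazan et al. 2012, Section 2.3).

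## 5. Conclusion

The weight deleted by decycling bounds the expected misses of an efficient predictor, up to an additive term, even though it does not bound the misses of the DAG that decycling produces. Among convex surrogates of quadratic dimension, the charge $d$ can be reduced to $2d/(d+1)$ and no further. Proposition 2 gives the dimension required by every other fixed charge.

These are worst-case results, and we have not tested the predictor on panel data. The additive terms in Proposition 5 are informative only for long histories. The constants in the dimension lower bounds come from Ramsey's theorem and are very weak. We leave open whether some efficient method outside Definition 1 can improve on the charge $2d/(d+1)$ with additive terms like those in Proposition 5.

## References

Abramowitz M, Stegun IA (1964) *Handbook of Mathematical Functions*. National Bureau of Standards.

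Alon N, Moran S, Moran S (2026) Sorting from counterexamples. arXiv:2608.21579.

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63(4).

Chierichetti F, Giacchini M, Kumar R, Panconesi A, Tomkins A (2024) Tight bounds for learning RUMs from small slates. *NeurIPS*.

Daniely A, Linial N, Shalev-Shwartz S (2014) The complexity of learning halfspaces using generalized linear methods. *COLT*.

Duchi JC, Mackey LW, Jordan MI (2010) On the consistency of ranking algorithms. *ICML*.

Emamjomeh-Zadeh E, Wei CY, Luo H, Kempe D (2021) Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. *ALT*. arXiv:2003.03490.

Hazan E, Kale S, Shalev-Shwartz S (2012) Near-optimal algorithms for online matrix prediction. *COLT*. Section numbers refer to arXiv:1204.0136.

Houtman M, Maks J (1985) Determining all maximal data subsets consistent with revealed preference. *Kwantitatieve Methoden* 19.

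Jagabathula S, Mitrofanov D, Vulcano G. Customized individual promotions: Model, optimization, and prediction. Working paper.

Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph–based representation of customer preferences. *Oper. Res.* 70(2):641–665.

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4).

Kanade V, Steinke T (2014) Learning hurdles for sleeping experts. *ACM Trans. Comput. Theory* 6(3).

Kleinberg R, Niculescu-Mizil A, Sharma Y (2010) Regret bounds for sleeping experts and bandits. *Machine Learning* 80.

Koekoek R, Lesky PA, Swarttouw RF (2010) *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer.

Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10(4).

Moran S, Snir M, Manber U (1985) Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32(4).

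Nanson EJ (1882) Methods of election. *Trans. Proc. Royal Soc. Victoria* 19.

O'Donnell R (2014) *Analysis of Boolean Functions*. Cambridge University Press.

# APPENDIX

**Notation.** We write $[m]=\{1,\dots,m\}$. For a function of a random vector, $\|f\|_2^2=\mathbb E f^2$. For a matrix, $\|G\|$ is the spectral norm.

## A1. Forecasts and the Upper Bound on Dimension

**Proof of Proposition 1:** Label the products $b_1,\dots,b_n$, with indices taken modulo $n$. Every ranking places some $b_{i+1}$ above $b_i$. At each visit, choose such an $i$ for the procedure's current ranking, offer $\{b_i,b_{i+1}\}$, and let the customer buy $b_i$. The procedure misses every purchase. Since it is deterministic, this history can be fixed in advance.

All revealed edges lie on the directed cycle $b_1\to\cdots\to b_n\to b_1$, and their total weight is $T$. Deleting the lightest of these $n$ edges leaves an acyclic graph and costs at most $T/n$. □

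**Proof of Lemma 1:** By (4), $\ell_{\{a\},a}=0$, so the loop stops at a nonempty set $J$. Each remaining alternative has $p(a)\ge0$, and these probabilities sum to $|J|-(|J|-1)=1$. For a remaining alternative, $1-p(a)=\ell_{J_a,a}$. For a removed alternative, $1-p(a)=1<\ell_{J_a,a}$. □

**Lemma A1.** *If $s=s(\psi,K)$ is finite, then $k_N(\psi,K)\le\sum_{i=1}^s i\binom Ni$.*

**Proof:** Take polynomials $c_m$ as in (3). By subtracting a nonnegative constant from each, we may assume that $\sum_{r=0}^{m-1}c_m(r)=m-1$. Put $c_1=0$. The polynomials $\binom{m-1-r}{i}$, for $0\le i<s$, form a basis of the polynomials in $r$ of degree less than $s$. Hence we can write

$$c_m(r)=\sum_{i=0}^{s-1}\theta_{m,i}\binom{m-1-r}{i}.$$

For $a\in U\subseteq\mathcal N$ with $|U|\le s$, let the coordinate $\Xi(\sigma)_{U,a}$ be $1$ if $a$ is the top alternative of $U$, and $0$ otherwise. For $|J|=m\le K$ and $a\in J$, define the linear function

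$$\ell_{J,a}(W)=\sum_{U:\ a\in U\subseteq J,\ |U|\le s}\theta_{m,|U|-1}W_{U,a}.$$

If $d_\sigma(a,J)=r$, then $a$ is the top of exactly $\binom{m-1-r}{i}$ subsets of $J$ of size $i+1$. Thus $\ell_{J,a}(\Xi(\sigma))=c_m(r)$. As $a$ ranges over $J$, the rank $r$ takes each value $0,\dots,m-1$ once. Hence (4) holds at every $\Xi(\sigma)$, and by linearity it holds on $\mathcal W$.

Let $\Lambda_{S,a}=\max_{J:\,a\in J\subseteq S}\ell_{J,a}$, which is convex, and obtain $p$ from Algorithm 1. Lemma 1 gives the first inequality in (2). The second follows from (3), because $d_\sigma(a,J)\le d_\sigma(a,S)$ and $\psi$ is nondecreasing. □

## A2. The Lower Bound on Dimension

**Lemma A2.** *Let $s\ge1$ be an integer. If $\liminf_{N\to\infty}k_N(\psi,K)/N^{s+1}=0$, then $s(\psi,K)\le s$.*

**Proof:** Fix an integer $m$ with $2\le m\le K$, and put $B=m\psi(m-1)$. We construct a polynomial of degree at most $s-1$ that satisfies (3).

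*Step 1: The losses can be made affine and bounded.* Consider a surrogate of dimension $k$ on $N\ge m$ alternatives. Let $V$ be the space of functions on rankings spanned by the constant function and the coordinates of $\Xi$. Then $\dim V\le k+1$.

Fix a set $J$ of size $m$. Consider the following linear program, whose variables are a point $W\in\mathbb R^k$ and probability distributions $\mu_a$ on rankings, one for each $a\in J$:

$$\min\ \sum_{a\in J}\mathbb E_{\sigma\sim\mu_a}\psi(d_\sigma(a,J))\qquad\text{s.t.}\quad\mathbb E_{\sigma\sim\mu_a}\Xi(\sigma)=W\quad\text{for all }a\in J.$$

It is feasible. By (2) and Jensen's inequality, every feasible solution has value at least

$$\sum_{a\in J}\Lambda_{J,a}(W)\ge\sum_{a\in J}\bigl(1-p(a\mid W,J)\bigr)=m-1.$$

Linear programming duality gives $u_a\in\mathbb R$ and $y_a\in\mathbb R^k$ such that $\sum_a u_a\ge m-1$, $\sum_a y_a=0$, and $u_a+\langle y_a,\Xi(\sigma)\rangle\le\psi(d_\sigma(a,J))$ for all $a$ and $\sigma$. The functions $f_{J,a}=u_a+\langle y_a,\Xi\rangle$ belong to $V$ and satisfy

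$$f_{J,a}(\sigma)\le\psi(d_\sigma(a,J)),\qquad\sum_{a\in J}f_{J,a}(\sigma)\ge m-1.\tag{A1}$$

Each of these $m$ functions is at most $\psi(m-1)$, and their sum is nonnegative. Therefore $|f_{J,a}|\le B$.

*Step 2: On some offer set, the losses are nearly local.* Fix an integer $q\ge m$, and let $x$ be uniform on $[q]^{\mathcal N}$. Let $\sigma_x$ rank the alternatives by increasing $x_a$, with ties broken by index. Through $\sigma_x$, regard the members of $V$ as functions of $x$.

We use the orthogonal decomposition on a product space (O'Donnell 2014, Section 8.3):

$$f=\sum_{A\subseteq\mathcal N}f^A,\qquad f^A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[f\mid x_{A'}].\tag{A2}$$

The components are mutually orthogonal, $f^A$ depends only on $x_A$, and $\mathbb E[f\mid x_J]=\sum_{A\subseteq J}f^A$.

Take an orthonormal basis $(e_i)$ of the functions of $x$ obtained from $V$, and let $\nu(A)=\sum_i\|e_i^A\|_2^2$. Then $\sum_A\nu(A)\le k+1$. By the Cauchy–Schwarz inequality, $\|f^A\|_2^2\le\|f\|_2^2\,\nu(A)$ for every $f\in V$.

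A uniformly random $m$-set contains a given set of size greater than $s$ with probability at most $(m/N)^{s+1}$. Hence some $m$-set $J$ satisfies

$$\sum_{A\subseteq J,\ |A|>s}\nu(A)\le(k+1)(m/N)^{s+1}.$$

Identify this $J$ with $[m]$, and define $g_a=\mathbb E[f_{J,a}(\sigma_x)\mid x_J]$ on $[q]^m$. Then $|g_a|\le B$ and

$$\sum_{|A|>s}\|g_a^A\|_2^2\le B^2(k+1)(m/N)^{s+1}.\tag{A3}$$

If $x\in[q]^m$ has distinct coordinates, it determines the order of $J$. For such $x$, (A1) gives

$$g_a(x)\le\psi\bigl(|\{b:x_b<x_a\}|\bigr),\qquad\sum_{a=1}^m g_a(x)\ge m-1.\tag{A4}$$

By hypothesis, the right side of (A3) tends to zero along a sequence of values of $N$. The functions $g_a$ are uniformly bounded on the fixed finite set $[q]^m$, so we can pass to a convergent subsequence.

Thus, for every $q\ge m$, there are functions $g_1,\dots,g_m$ on $[q]^m$ that are bounded by $B$, satisfy (A4), and have $g_a^A=0$ whenever $|A|>s$. By (A2), their components satisfy $|g_a^A|\le2^sB$. This bound does not depend on $q$.

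*Step 3: Local terms can be made to depend only on relative order.* Fix $\zeta>0$, and partition $[-2^sB,2^sB]$ into finitely many intervals of length at most $\zeta$.

Color each $s$-subset $\{w_1<\dots<w_s\}$ of $[q]$ as follows. For every $a\in[m]$, every $A\subseteq[m]$ with $|A|\le s$, and every bijection $\pi:A\to[|A|]$, record the interval that contains $g_a^A((w_{\pi(b)})_{b\in A})$.

The number of colors is bounded independently of $q$. By Ramsey's theorem, for $q$ large enough there is a set $Z\subseteq[q]$ of size $m+s$ whose $s$-subsets all have the same color.

Let $z_1<\dots<z_m$ be the smallest $m$ elements of $Z$. For a ranking $\tau$ of $[m]$, put $x^\tau=(z_{\tau(b)})_{b\in[m]}$. Any set of at most $s$ of the $z_i$ is an initial segment of an $s$-subset of $Z$, because we can append larger elements of $Z$. Consequently, if $\tau$ and $\tau'$ order $A$ in the same way, then

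$$|g_a^A(x^\tau)-g_a^A(x^{\tau'})|\le\zeta.$$

For each relative order of $A$, replace these values by one representative, and then sum over $A$. This gives functions $\bar g_a(\tau)$ with

$$|\bar g_a(\tau)-g_a(x^\tau)|\le2^m\zeta.\tag{A5}$$

Each $\bar g_a$ is a sum of terms that depend only on the relative order of at most $s$ alternatives.

*Step 4: Averaging gives a polynomial.* Let $\tau$ be a uniformly random ranking of $[m]$, and define

$$c(r)=\frac1m\sum_{a=1}^m\mathbb E\bigl[\bar g_a(\tau)\mid\tau(a)=r+1\bigr],\qquad r=0,\dots,m-1.$$

Condition on $\tau(a)=r+1$. If $a\notin A$, the relative order of $A$ is uniform, whatever the value of $r$. If $a\in A$, a specified order of $A$ with $i$ alternatives above $a$ and $j$ below it has probability

$$\frac{(m-1-i-j)!}{(m-1)!}\binom ri\binom{m-1-r}{j}.$$

This is a polynomial in $r$ of degree $i+j=|A|-1\le s-1$. Therefore $c$ agrees with a polynomial of degree at most $s-1$.

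Since $\tau(a)$ is uniform, $\sum_r c(r)=\sum_a\mathbb E\,\bar g_a(\tau)$. It follows from (A4) and (A5) that

$$c(r)\le\psi(r)+2^m\zeta,\qquad\sum_r c(r)\ge m-1-m2^m\zeta,\qquad|c(r)|\le B+2^m\zeta.$$

Let $\zeta\to0$. The vectors $(c(r))_{r<m}$ stay in a bounded part of the subspace of values of polynomials of degree at most $s-1$. Any limit point satisfies (3). □

**Proof of Proposition 2:** Suppose that the order $s$ is finite. Lemma A1 gives $k_N=O(N^s)$. Since $s\ge2$, we can apply Lemma A2 with $s-1$ in place of $s$, which gives $\liminf k_N/N^s>0$. If the order is infinite, Lemma A2 gives $\liminf k_N/N^{j+1}>0$ for every $j\ge1$. □

## A3. The Order of Specific Charges

**Proof of Proposition 3:** If $\psi(d)\ge2d/(d+1)$ for all $d<K$, then $c_m(r)=2r/m$ satisfies (3), so the order is two.

Conversely, suppose that the order is two, and take $m=d+1$ with $1\le d<K$. The average of an affine function over $\{0,\dots,d\}$ equals the average of its endpoint values. Hence

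$$\frac d{d+1}\le\frac{c_m(0)+c_m(d)}2\le\frac{\psi(d)}2.$$

Both claims now follow from Proposition 2. □

For the next two proofs, write $s=2h+1+e$, where $h\ge0$ is an integer and $e\in\{0,1\}$. Then

$$\kappa_s=(h+1)(h+1+e)=\sum_{l=0}^h(2l+e+1).$$

**Lemma A3.** *For all integers $s\ge2$ and $u\ge1$, there is a polynomial $\phi$ of degree at most $s-1$ that is nonnegative on $\{0,\dots,u\}$ and satisfies*

$$\phi(0)=1,\qquad\sum_{r=0}^u\phi(r)\le1+\frac u{\kappa_s}.$$

**Proof:** Put $M=u-e$. Let $w(r)=1$ if $e=0$, and $w(r)=1-r/u$ if $e=1$.

The Hahn polynomials $Q_i(r)=Q_i(r;0,e,M)$, for $0\le i\le M$, have degree $i$ and satisfy $Q_i(0)=1$. For these parameters, their orthogonality relation (Koekoek et al. 2010, Section 9.5) reads

$$\sum_{r=0}^u w(r)Q_i(r)Q_{i'}(r)=\frac{\mathbb I[i=i']}{\omega_i},\qquad\omega_i=\frac{(2i+e+1)\,u!\,M!}{(u+i+1)!\,(M-i)!}.$$

Define $\rho_i=\prod_{l=0}^{i-1}\frac{M-l}{u+1+l}$, with $\rho_0=1$. Then

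$$\rho_i-\rho_{i+1}=\rho_i\,\frac{2i+e+1}{u+i+1}=\omega_i.$$

Let $j=\min\{h,M\}$, and set

$$P=\frac{\sum_{i=0}^j\omega_iQ_i}{1-\rho_{j+1}},\qquad\phi=wP^2.$$

The polynomial $\phi$ is nonnegative on $\{0,\dots,u\}$ and has degree at most $2h+e=s-1$. Because $\sum_{i\le j}\omega_i=1-\rho_{j+1}$, we have $\phi(0)=1$, and orthogonality gives

$$\sum_{r=0}^u\phi(r)=\frac1{1-\rho_{j+1}}.$$

If $j=M$, then $\rho_{j+1}=0$ and the sum equals $1$. Otherwise $j=h<M$, and

$$\frac1{\rho_{h+1}}=\prod_{l=0}^h\left(1+\frac{2l+e+1}{M-l}\right)\ge1+\frac{\kappa_s}u.$$

This is equivalent to $1/(1-\rho_{h+1})\le1+u/\kappa_s$. □

**Proof of Proposition 4:** For the first claim, by Proposition 2, it suffices to show that $s(\psi_\alpha,\infty)\le s$ if and only if $\alpha\ge\alpha_s$.

Suppose that $\alpha\ge\alpha_s$. Given $m\ge2$, take $\phi$ from Lemma A3 with $u=m-1$, and put $c_m=\alpha_s(1-\phi)$. Then $c_m(0)=0$, $c_m(r)\le\alpha$ for $0\le r\le u$, and

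$$\sum_{r=0}^u c_m(r)\ge\alpha_s\left(u-\frac u{\kappa_s}\right)=m-1.$$

Thus (3) holds.

Conversely, suppose that for every $m\ge2$ some $c_m$ of degree at most $s-1$ satisfies (3). Let $f_m(y)=\alpha-c_m((m-1)y)$. On the grid $\{r/(m-1):0\le r<m\}$, this polynomial is nonnegative and has average at most $\alpha-1+1/m$. Also, $f_m(0)\ge\alpha$.

The coefficients of the $f_m$ are bounded. Otherwise, after normalization, a subsequence would converge to a nonzero polynomial that is nonnegative on $[0,1]$ and has integral at most zero, which is impossible. A subsequence of the $f_m$ therefore converges to a polynomial $f$ of degree at most $s-1$ with

$$f\ge0\text{ on }[0,1],\qquad f(0)\ge\alpha,\qquad\int_0^1f\le\alpha-1.$$

We use two classical quadrature rules on $[0,1]$, both with positive weights and with a node at $0$ (Abramowitz and Stegun 1964, formulas 25.4.31 and 25.4.32).

- The Radau rule with $h+1$ nodes is exact through degree $2h$. Its weight at $0$ is $1/(h+1)^2$.
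- The Lobatto rule with $h+2$ nodes is exact through degree $2h+1$. Its weight at $0$ is $1/((h+1)(h+2))$.

Apply the first rule if $e=0$ and the second if $e=1$. In either case,

$$\alpha-1\ge\int_0^1f\ge\frac{f(0)}{\kappa_s}\ge\frac\alpha{\kappa_s},$$

and hence $\alpha\ge\alpha_s$.

Finally, let $\alpha=1$. Then (3) holds exactly when $c_m(0)=0$ and $c_m(1)=\dots=c_m(m-1)=1$. The least degree of such a polynomial is $m-1$. Thus $s(\psi_1,K)=K$, and Proposition 2 gives the second claim. □

## A4. Analysis of the Predictor

We use the following result of Hazan et al. (2012, Section 3.1).

**Matrix multiplicative weights.** *Let $\mathcal K$ be the set of positive semidefinite $2N\times2N$ real matrices whose diagonal entries all equal $\beta\ge1$. Start from $X_1=\beta I$. After receiving a symmetric matrix $G_t$, let $X_{t+1}$ be the projection of $\exp(\ln X_t-\eta G_t)$ onto $\mathcal K$ in quantum relative entropy. If $\eta\|G_t\|\le1$ for all $t$, then every $X\in\mathcal K$ satisfies*

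$$\sum_t\operatorname{tr}\bigl(G_t(X_t-X)\bigr)\le\eta\sum_t\operatorname{tr}(X_tG_t^2)+\frac{2N\beta\ln(2N)}\eta.\tag{A6}$$

**Proof of Proposition 5:**

*Step 1: Embedding the rankings.* For odd $j$ with $1\le j<N$, put $\beta_j=\frac2N\cot\frac{\pi j}{2N}>0$. The discrete sine expansion of the constant function on $\{1,\dots,N-1\}$ gives

$$\operatorname{sgn}(r)=\sum_j\beta_j\sin\frac{\pi jr}N\qquad\text{for all integers }|r|<N.$$

Let $\beta=\sum_j\beta_j$. Taking $r=1$ shows that $\beta\ge1$. Since $\beta_j\le4/(\pi j)$, we also have $\beta\le\frac4\pi(1+\frac12\ln N)\le2+\ln N$.

Index the matrices in $\mathcal K$ by two symbols, $a$ and $a'$, for each alternative $a$. Define

$$W_{ab}(X)=\tfrac12+\tfrac14\bigl(X[a,b']-X[b,a']\bigr).$$

Then $W_{ab}(X)+W_{ba}(X)=1$, so the numbers $\ell_{J,a}(W(X))$ from (5) satisfy (4).

For a ranking $\sigma$, put $\vartheta_{ja}=\pi j\sigma(a)/N$. Let $X^\sigma$ be the Gram matrix of the vectors

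$$\xi_a=\bigl(\sqrt{\beta_j}\,(\cos\vartheta_{ja},\ \sin\vartheta_{ja})\bigr)_j,\qquad\xi_{a'}=\bigl(\sqrt{\beta_j}\,(\sin\vartheta_{ja},\ -\cos\vartheta_{ja})\bigr)_j.$$

Each vector has squared length $\beta$, and $\langle\xi_a,\xi_{b'}\rangle=\operatorname{sgn}(\sigma(b)-\sigma(a))$. Hence $X^\sigma\in\mathcal K$ and $W(X^\sigma)=W^\sigma$.

*Step 2: The update.* At visit $t$, run Algorithm 1 on $S_t$ with the numbers $\ell_{J,a}(W(X_t))$, and let $p_t$ be its output. After observing the purchase $a=a_t$, put $J=J_a$ and $m=|J|$. Then

$$\ell_{J,a}(W(X))=\frac{m-1}m+\operatorname{tr}(G_tX).$$

Here $G_t$ is the symmetric matrix with $G_t[b,a']=1/(4m)$ and $G_t[a,b']=-1/(4m)$ for $b\in J\setminus\{a\}$. All entries other than these and their transposes are zero.

The nonzero entries form two disjoint stars with $m-1$ leaves each. Thus $\|G_t\|=\sqrt{m-1}/(4m)\le1/8$. Since $G_t$ is supported on $2m$ indices, every $X\in\mathcal K$ satisfies

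$$\operatorname{tr}(XG_t^2)\le2m\beta\|G_t\|^2\le\beta/8.$$

Fix $0<\delta\le1$, and put $\eta=8\delta/\beta$, so that $\eta\|G_t\|\le1$. Let

$$R=\tfrac14N(2+\ln N)^2\ln(2N).$$

Suppose that the matrix is updated on a set $\mathcal T$ of visits and left unchanged on the others. Apply (A6) to the visits in $\mathcal T$, with $X=X^\sigma$ for a ranking $\sigma$ that attains $H^*$. By Lemma 1, the loss at $X_t$ is at least $1-p_t(a_t)$. By (6), the loss at $X^\sigma$ is at most $2d_t/(d_t+1)$. Therefore

$$\sum_{t\in\mathcal T}\bigl(1-p_t(a_t)\bigr)\le H^*+\delta|\mathcal T|+\frac R\delta.\tag{A7}$$

*Step 3: Part (i).* Draw the prediction from $p_t$, and update at every visit. If $T\ge R$, take $\delta=\sqrt{R/T}$. Then (A7) gives $\mathrm{Miss}\le H^*+2\sqrt{RT}$, which is the claim. If $T<R$, the claim follows from $\mathrm{Miss}\le T\le\sqrt{RT}$.

*Step 4: Part (ii).* Put $\gamma=\varepsilon/4$ and $\delta=\gamma^2$. If some alternative has $p_t(a)\ge1-\gamma$, predict it with certainty. Otherwise, draw the prediction from $p_t$. Update only when $p_t(a_t)<1-\gamma$.

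Visits without an update produce no miss. On a visit with an update, the miss probability is at most $(1-p_t(a_t))/(1-\gamma)$. This is clear when the prediction is drawn from $p_t$. When another alternative is predicted with certainty, it holds because $1-p_t(a_t)\ge1-\gamma$.

Let $E$ denote the left side of (A7). Each of its terms exceeds $\gamma$, so $\delta|\mathcal T|\le\gamma E$. It follows that $(1-\gamma)E\le H^*+R/\gamma^2$. Since $(1-\gamma)^{-2}\le1+\varepsilon\le2$, we conclude that

$$\mathrm{Miss}\le\frac E{1-\gamma}\le\frac{H^*+R/\gamma^2}{(1-\gamma)^2}\le(1+\varepsilon)H^*+\frac{32R}{\varepsilon^2}.\qquad\square$$
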